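\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{An exact criterion and optimal rates for the regional eradication of an age-structured population}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the eradication of an age-structured population with diffusion, no-flux boundary conditions and a logistic term, by a bounded harvesting effort acting in a possibly moving subregion. The coefficients may depend measurably on position, age and time, subject to uniform bounds and to a recurrence condition on the fertility. We show that the smallest attainable population is comparable with the solution of one scalar equation. This gives a condition for eradicability which is both necessary and sufficient. For the model of Ani\c{t}a, Ani\c{t}a, Capasso and Mo\c{s}neagu it reads $\lambda_1^\omega\ge r^*$. For time-dependent regions, an example shows that the linearized problem alone does not decide eradicability. When the logistic rate behaves like a power near zero and the population is eradicable, we find the leading term of the solution under maximal effort. If moreover an explicit integral diverges, as it does for $\lambda_1^\omega=r^*$, no age-independent effort improves on this term at any position or age.
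\end{abstract}

\noindent\textbf{Keywords} Eradicability; age-structured populations; regional control; Harnack inequality; critical decay.

\section{Introduction}

The possibility of driving a population to zero by acting on part of its habitat is usually described by a principal eigenvalue (see \cite{A14}, \cite{ACD}, and \cite{A} for age-dependent models). For an age-structured pest with diffusion and a logistic term, Ani\c{t}a, Ani\c{t}a, Capasso and Mo\c{s}neagu \cite{AACM} obtained one necessary and one sufficient condition of this kind. Their proof separates age from position, so it needs vital rates which depend on age only. Here we drop this structure, replace the two conditions by a single one, and determine how fast eradication can be.

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded connected Lipschitz domain, let $A\in(0,+\infty)$ be the maximal age, and put $Q=\Omega\times(0,A)$. The density $y(x,a,t)$ satisfies
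\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_ty+\partial_ay+\mu y-\operatorname{div}(D\nabla y)&\\
\qquad=-\M(kP)y-\chi_{\omega(t)}(x)u(x,t)y,&(x,a)\in Q,\ t>0\\
D\nabla y\cdot\nu=0,&x\in\partial\Omega,\ a\in(0,A),\ t>0\\
y(x,0,t)=\int_0^A\beta y\,da,&x\in\Omega,\ t>0\\
y(x,a,0)=y_0(x,a),&(x,a)\in Q,
\end{array}\right.
\end{equation}
where $P(x,t)=\int_0^Ay(x,a,t)da$ and $0\le y_0\in L^\infty(Q)$. The regions $\omega(t)\subset\Omega$ are given, with $\chi_{\omega(t)}(x)$ measurable in $(x,t)$. A \emph{control} is a measurable function $u(x,t)$ with values in $[0,L]$, where $L>0$ is fixed. We write $y^u$, $P^u$ for the corresponding solution, and $y^L$ when $u\equiv L$.

The coefficients $D,k,\mu,\beta$ are measurable functions of $(x,a,t)$. Throughout the paper we assume that, for some $K\ge1$:
\begin{description}
\item[(H1)] $D$ is a symmetric matrix, $K^{-1}I\le D\le KI$, and $K^{-1}\le k\le K$;
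\item[(H2)] $\mu=\mu_0(a)+\mu_1(x,a,t)$, with $0\le\mu_0\in L^1_{loc}([0,A))$ and $0\le\mu_1\le K$;
\item[(H3)] there are $a_1,\ell>0$ with $a_2:=a_1+3\ell<A$, and a measurable function $\sigma(x,t)\in[0,1]$, such that $0\le\beta\le K\sigma$, $\beta\ge\sigma/K$ for $a\in(a_1,a_2)$, and
$$\int_t^{t+\ell}\int_\Omega\sigma(x,s)\,dx\,ds\ge1/K\quad\mbox{for all }t\ge0;$$
\item[(H4)] $\M$ is locally Lipschitz and nondecreasing on $[0,+\infty)$, $\M(0)=0<\M(r)$ for $r>0$, and $\M(r)\to+\infty$ as $r\to+\infty$.
\end{description}
Hypothesis (H3) allows breeding sites which are localized, moving or seasonal. For the explicit formulas, and only where it is mentioned, we add
\begin{description}
\item[(H5)] $\M(r)/r^p\to\kappa$ as $r\to0^+$, for some $p\ge1$ and $\kappa>0$.
\end{description}

\begin{defi}[\cite{AACM}]
The population is eradicable if each $y_0$ admits a control $u$ for which $\|y^u(t)\|_{L^\infty(Q)}\to0$ as $t\to+\infty$.
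\end{defi}

By the \emph{separable model} we mean the case $D=dI$ with constant $d$, $k=1$, $\mu=\mu(a)$, $\beta=\beta(a)$ continuous and not identically zero, and $\omega$ independent of time. Then (H3) holds with $\sigma=1$. Let $r^*$ be the real root of $\int_0^A\beta(a)e^{-\int_0^a\mu-ra}da=1$, and let $\lambda_1^\omega$ be the first Neumann eigenvalue of $-d\Delta+L\chi_\omega$. The result we improve is the following one, stated in \cite{AACM} for $N=2$ and under somewhat stronger assumptions on the data.

\begin{teo}[{\cite[Theorem 4]{AACM}}]\label{old}
In the separable model, $\lambda_1^\omega\ge r^*$ is necessary for eradicability. The inequality $\lambda_1^\omega>r^*$ is sufficient, and then $y^L$ decays exponentially.
\end{teo}

The closest results on the uncontrolled dynamics are the following. Langlais \cite{La} proved an alternative between extinction and convergence to a stationary state for a nonlinear model of this type; mere convergence to zero in the separable model with a constant effort belongs to that circle of ideas. For autonomous models with variable diffusion, Walker and Zehetbauer \cite{WZ} and Walker \cite{W} proved local stability or instability of zero when a spectral radius differs from one. Kang, Peng and Zhou \cite{KPZ} obtained a global threshold theorem, equality included, for a one-dimensional autonomous model whose nonlinearity is a monotone birth law. For scalar nonautonomous parabolic equations with zero Lyapunov exponent, Caraballo, Langa, Obaya and Sanz \cite{CLOS} and Obaya and Sanz \cite{OS} described attractors through a one-dimensional linear cocycle. The integrability conditions of \cite{OS} are backward-time relatives of condition \eqref{test} below.

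Unlike the equations in \cite{CLOS}, \cite{KPZ}, \cite{OS}, System \eqref{sys} does not in general preserve order, because one age class raises the mortality of all the others. We therefore cannot assume that $y^u\ge y^L$, and lower bounds have to be proved for all controls. Our tool is a Harnack inequality for the renewal problem. Deducing from such an inequality that positive linear solutions become proportional is a known method for parabolic equations \cite{HPS}; in demography this property is called weak ergodicity \cite{I}.

In Section 2 we prove the main result, Theorem \ref{main}: under (H1)--(H4), a scalar function gives the order of the smallest attainable population at all large times, and so decides eradicability. We then make the criterion explicit for periodic data and under (H5). In Section 3, assuming (H5) and eradicability, we compute the leading term of $y^L$. Under a further divergence condition, which holds at the threshold $\lambda_1^\omega=r^*$, we prove that this term is optimal among all controls.

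\section{Eradicating the population in a variable environment}

The letters $c,C$ denote positive constants. They may depend on $\Omega$, the coefficients, $L$, $\M$ and $y_0$, but not on $x$, $a$, the time variables, $u$ or $\omega(\cdot)$. We write $f\asymp g$ for $cg\le f\le Cg$. Pointwise inequalities are meant almost everywhere.

Solutions are understood along characteristics: each cohort $t-a=\mathrm{const}$ is a weak solution of a parabolic no-flux problem. We use two classical facts. If $v\ge0$ solves $\partial_tv=\operatorname{div}(\widetilde D(x,t)\nabla v)$ in $\Omega$ with no-flux conditions and $\widetilde D$ as in (H1), then its integral is conserved, its supremum does not increase, and
\begin{align}
v(x,t)&\le C(t-s)^{-N/2}\|v(s)\|_1,&&0<t-s\le1,\label{up}\\
v(x,t)&\ge c_\delta\|v(s)\|_1,&&t-s\ge\delta>0,\label{low}
\end{align}
with constants depending only on $\Omega$, $K$, $\delta$. For \eqref{up} see \cite{D}. Estimate \eqref{low} follows from conservation of mass and Moser's Harnack inequality \cite{Mo}, in the form $\sup_\Omega v(t-\delta/2)\le C_\delta\inf_\Omega v(t)$. This form holds up to the boundary, by volume-preserving bi-Lipschitz flattening, even reflection and a finite chain of balls.

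For a bounded function $m(x,a,t)\ge0$, the \emph{linear problem with rate $m$} is \eqref{sys} with right-hand side $-my$. The usual Volterra equation for the births (see \cite{A}) defines its solution operators $S_m(t,s)$. They are positive, strongly continuous on $L^1(Q)$ and nonincreasing in $m$, and Gronwall's lemma gives
\begin{equation}\label{gr}
\|S_m(t,s)f\|_1\le e^{K(t-s)}\|f\|_1,\qquad\|S_m(t,s)f\|_\infty\le(1+KA)e^{K(t-s)}\|f\|_\infty.
\end{equation}
Adding a function $m_1(t)$ to $m$ multiplies $S_m(t,s)$ by $e^{-\int_s^tm_1}$. By \eqref{gr} and the contraction principle, \eqref{sys} has a unique global nonnegative solution, bounded on bounded time intervals.

For a density $w$ we put
$$P_w=\int_0^Aw\,da,\qquad B_w=\int_0^A\beta w\,da,\qquad n_w(t)=\int_Qw(x,a,t)\,dx\,da.$$
All linear solutions below have bounded initial data.

\begin{lem}\label{smooth}
If $w\ge0$ solves a linear problem on $[t-1,t]$, then $P_w(x,t)\le Cn_w(t-1)$, with $C$ independent of $w$ and of the rate. Moreover $P^u\le C$ for all times and all controls.
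\end{lem}

\begin{proof}
Translate the interval to $[0,1]$ and let $f(r)=\|P_w(\cdot,r)\|_\infty$. Let $0<\delta<r\le1$. For ages $a<\delta$ we have $w(x,a,r)\le\|B_w(\cdot,r-a)\|_\infty\le Kf(r-a)$. To the other ages we apply \eqref{up}. This gives
$$f(r)\le K\int_{r-\delta}^rf(s)ds+C\delta^{-N/2}n_w(0).$$
The number $X=\sup_{0<r\le1}r^{N/2}f(r)$ is finite. The choice $\delta=2^{-1-N/2}r/K$ yields $X\le X/2+Cn_w(0)$, which proves the first assertion.

By (H4), $(K-\M(r/K))r\le C-r$ for $r\ge0$. Hence $n=n_{y^u}$ satisfies $n(t)-n(s)\le\int_s^t(C|\Omega|-n)$, and so $n\le\max\{n(0),C|\Omega|\}$. The first assertion now bounds $P^u$ for $t\ge1$, and \eqref{gr} bounds it for $t\le1$.
\end{proof}

Let $S$ be the solution operator for the rate $L\chi_{\omega(t)}$, and define
$$Y(t)=S(t,0)1,\qquad\rho(t)=n_Y(t),\qquad J=(a_1,a_1+\ell).$$
Thus $\rho$ is the size of one particular population, under maximal effort and without crowding.

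\begin{lem}\label{har}
There is $\tau>A$, depending only on $a_1,\ell,A$, with the following property. Let $w\ge0$ solve on $[s,+\infty)$ a linear problem with rate $0\le m\le\Lambda$. Then
\begin{equation}\label{h0}
n_w(s+\tau)\ge c\Big(n_w(s+A)+\int_J\int_\Omega w(x,a,s)\,dx\,da\Big),
\end{equation}
and for $t\ge s+\tau$, $t'\in[t,t+1]$,
\begin{gather}
\int_Jw(x,a,t)da\asymp P_w(x,t)\asymp\|w(t)\|_\infty\asymp n_w(t)\asymp n_w(t'),\label{h1}\\
w(x,a,t)\asymp\frac{n_w(t)}{\rho(t)}\,Y(x,a,t).\label{h2}
\end{gather}
The constants depend on $\Lambda$ but not on $w$, $m$, $s$. Furthermore, $\rho\asymp1$ on $[0,\tau]$ and $\rho(t)\asymp\rho(t')$ whenever $|t-t'|\le1$.
\end{lem}

\begin{proof}
Let $b(t)=\int_\Omega B_w(x,t)dx$, extended by zero for $t<s$, and set
$$E(r)=\int_r^{r+\ell}b,\qquad F(t)=\int_{t-a_2}^{t-a_1}b.$$
Up to age $a_2$, mortality reduces a cohort by at most a fixed factor. So \eqref{low} and (H3) give
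\begin{equation}\label{F}
P_w(x,t)\ge\int_{a_1}^{a_2}w(x,a,t)da\ge cF(t),\qquad B_w(x,t)\ge c\,\sigma(x,t)F(t).
\end{equation}
Put $\alpha=a_1+\ell$ and let $r\ge s$. If $t-r\in[\alpha,\alpha+2\ell]$, then $(r,r+\ell)\subset(t-a_2,t-a_1)$, so $F(t)\ge E(r)$. Integrating the last inequality of \eqref{F} over $\Omega\times(r',r'+\ell)$, we find $E(r')\ge cE(r)$ for $r'-r\in[\alpha,\alpha+\ell]$. Dividing $t-r$ into $j$ equal steps, we obtain
\begin{equation}\label{spread}
F(t)\ge c^{\,j-1}E(r)\quad\mbox{if }t-r\in[j\alpha,j(\alpha+\ell)],\ j\ge1.
\end{equation}
These intervals cover a half-line $[\tau_0,+\infty)$, where we take $\tau_0\ge1$. Set $\tau=\tau_0+2A$.

Let $r\ge s+A$ and $\tau_0\le t'-r\le\tau_0+A+1$. We have $n_w(r)\le\int_{r-A}^rb$, and this integral is at most a sum of $\lceil A/\ell\rceil$ terms $E(r_i)$ with $r_i\in[r-A,r]$. So \eqref{spread} gives $F(t')\ge cn_w(r)$. Conversely, Lemma \ref{smooth} and \eqref{gr} give $P_w(x,t')\le Cn_w(r)$. Using \eqref{F} and $B_w\le K\sigma P_w$, we conclude that
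\begin{equation}\label{two}
P_w(x,t')\asymp n_w(r),\qquad B_w(x,t')\asymp\sigma(x,t')\,n_w(r).
\end{equation}

Taking $r=s+A$ and $t'=s+\tau$ gives the first term in \eqref{h0}. Individuals with age in $J$ at time $s$ have age in $(a_1,a_2)$ during $(s+\ell,s+2\ell)$. Hence \eqref{low} and (H3) give $E(s+\ell)\ge c\int_J\int_\Omega w(s)$, and the second term in \eqref{h0} follows from \eqref{spread} and \eqref{F}. In particular $\rho(\tau)\ge c$, and then $\rho\asymp1$ on $[0,\tau]$ by \eqref{gr}.

Now let $t\ge s+\tau$ and take $r=t-A-\tau_0$. Then \eqref{two} holds for all $t'\in[t-A,t+1]$. It follows that $P_w(x,t)\asymp n_w(t)\asymp n_w(t')$, and that every cohort alive at time $t$ was born with density
\begin{equation}\label{born}
B_w(x,t-a)\asymp\sigma(x,t-a)\,n_w(t).
\end{equation}
Thus $w(t)\le Cn_w(t)$. For $a\in J$, \eqref{low} gives $w(x,a,t)\ge cn_w(t)\int_\Omega\sigma(\xi,t-a)d\xi$, and integration over $J$ completes \eqref{h1}. Applied to $Y$, this also proves the remaining assertion on $\rho$.

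Finally, \eqref{born} holds for $Y$ with $\rho(t)$ in place of $n_w(t)$. The cohort equations for $w$ and $Y$ differ by a mortality of size at most $\Lambda+L$, which acts for a time at most $A$. Parabolic comparison gives \eqref{h2}.
\end{proof}

We call $y_0$ \emph{fertile} if $S_0(A,0)y_0\ne0$, that is, if it has any offspring. The datum $y_0\equiv1$ is fertile. If $y_0$ is not fertile, then $y^u(t)=0$ for $t\ge A$, whatever the control.

Let $z$ be the positive continuous solution of
\begin{equation}\label{z}
z(t)=\rho(t)\exp\Big(-\int_0^t\M(z(s))ds\Big).
\end{equation}
It exists and is unique, because $z=\rho e^{-\xi}$ with $\xi'=\M(\rho e^{-\xi})$, $\xi(0)=0$.

\begin{teo}\label{main}
Assume (H1)--(H4).

(i) For every fertile $y_0$ there are $c,C>0$, independent of $\omega(\cdot)$, such that for all $t\ge\tau$ and all controls $u$,
\begin{equation}\label{est}
P^u(x,t)\ge c\,z(t)\ \mbox{ in }\Omega,\qquad y^L(x,a,t)\le C\,z(t)\ \mbox{ in }Q.
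\end{equation}

(ii) The population is eradicable if and only if $z(t)\to0$. In that case $u\equiv L$ eradicates every $y_0$. Otherwise no control eradicates any fertile $y_0$.
\end{teo}

\begin{proof}
(i) Let $n=n_{y^u}$. By Lemma \ref{smooth}, $y^u$ solves a linear problem whose rate is bounded by a number $\Lambda$ independent of $u$ and $\omega(\cdot)$. So Lemma \ref{har} applies. Since $y^u(A)\ge e^{-\Lambda A}S_0(A,0)y_0$, \eqref{h0} and \eqref{gr} give $n(\tau)\asymp1$. Also $z(\tau)\asymp1$.

Let $\tau\le s\le t$. By \eqref{h1}, the rate of $y^u$ is at most $L\chi_{\omega(t)}+\M(C_1n(t))$. By \eqref{h2}, $y^u(s)\ge c\,n(s)Y(s)/\rho(s)$. Linear comparison and integration over $Q$ give
\begin{equation}\label{nl}
\frac{n(t)}{\rho(t)}\ge c\,\frac{n(s)}{\rho(s)}\exp\Big(-\int_s^t\M(C_1n)\Big).
\end{equation}
For $u\equiv L$ the rate is at least $L\chi_{\omega(t)}+\M(c_1n(t))$, and in the same way
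\begin{equation}\label{nu}
\frac{n(t)}{\rho(t)}\le C\,\frac{n(s)}{\rho(s)}\exp\Big(-\int_s^t\M(c_1n)\Big).
\end{equation}

Suppose that $C_1n(t)<z(t)$, and take the smallest $s\in[\tau,t]$ such that $C_1n\le z$ on $[s,t]$. Either $s=\tau$ or $C_1n(s)=z(s)$. By \eqref{z}, \eqref{nl} and the monotonicity of $\M$,
$$\frac{n(t)}{z(t)}\ge c\,\frac{n(s)}{z(s)}\exp\int_s^t\big(\M(z)-\M(C_1n)\big)\ge c\min\Big\{\frac{n(\tau)}{z(\tau)},\frac1{C_1}\Big\}.$$
Hence $n\ge cz$ on $[\tau,+\infty)$ for every control.

If $u\equiv L$ and $c_1n(t)>z(t)$, take the smallest $s\in[\tau,t]$ such that $c_1n\ge z$ on $[s,t]$. Then \eqref{nu} gives $n(t)/z(t)\le C\max\{n(\tau)/z(\tau),1/c_1\}$. Hence $n\le Cz$ for this control, and \eqref{est} follows from \eqref{h1}.

(ii) This follows from (i), since fertile data exist and all other data vanish by time $A$.
\end{proof}

\subsection{Explicit forms of the criterion}

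Inequalities \eqref{nl} and \eqref{nu} remain true, with other constants, if $\rho$ is replaced by a continuous function $\widetilde\rho\asymp\rho$. Under (H5) they also remain true with $r^p$ in place of $\M(r)$, because $n$ is bounded. Therefore \emph{Theorem \ref{main} still holds after either or both of these replacements in \eqref{z}}.

\begin{teo}\label{expl}
(i) Suppose that $D,\mu,\beta,\omega$ are periodic in time with a common period, or independent of time. Then $\rho(t)\asymp e^{\lambda t}$ for some $\lambda\in\mathbb R$, and \eqref{est} holds with the solution of
\begin{equation}\label{ode}
z'=(\lambda-\M(z))z,\qquad z(0)=1.
\end{equation}
The population is eradicable if and only if $\lambda\le0$. For $\lambda=0$ the optimal order of decay is given by $\int_{z(t)}^1\frac{dr}{r\M(r)}=t$.

(ii) In the separable model $\lambda=r^*-\lambda_1^\omega$. Hence it is eradicable if and only if $\lambda_1^\omega\ge r^*$.

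(iii) Under (H5), with arbitrary dependence on time, \eqref{est} holds with $z(t)=\rho(t)\big(1+p\int_0^t\rho^p\big)^{-1/p}$. The population is eradicable if and only if
\begin{equation}\label{test}
\lim_{t\to+\infty}\frac{\rho(t)^p}{1+\int_0^t\rho(s)^pds}=0.
\end{equation}
\end{teo}

\begin{proof}
(i) Let $T_0$ be a period and $\rho_j=\rho(\tau+jT_0)$. The function $Y(\cdot+jT_0)$ solves the same linear problem as $Y$, so \eqref{h2} gives $Y(\tau+jT_0)\asymp\rho_jY(\tau)$. Applying $S(\tau+iT_0,\tau)$ and integrating, we get $\rho_{i+j}\asymp\rho_i\rho_j$. Thus, for some $C$, $\log\rho_j+C$ is subadditive and $\log\rho_j-C$ is superadditive. Fekete's lemma gives $|\log\rho_j-\lambda jT_0|\le C$ for some $\lambda\in\mathbb R$, and Lemma \ref{har} extends this to $\rho(t)\asymp e^{\lambda t}$.

With $\widetilde\rho=e^{\lambda t}$, equation \eqref{z} becomes \eqref{ode}. By (H4), its solution tends to zero exactly when $\lambda\le0$. The formula for $\lambda=0$ follows by integration.

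(ii) Let $\phi>0$ be the eigenfunction for $\lambda_1^\omega$ with $\int_\Omega\phi^2=1$. Let $h$ be the multiple of $e^{-r^*a-\int_0^a\mu}$ with $\int_0^Ah=1$. Then $e^{(r^*-\lambda_1^\omega)t}\phi(x)h(a)$ solves the linear problem with rate $L\chi_\omega$. It is comparable with $Y$ at time $\tau$ by \eqref{h2}, hence at all later times.

(iii) For $\M(r)=r^p$ the equation for $\xi$ gives $e^{p\xi}=1+p\int_0^t\rho^p$.
\end{proof}

\noindent\textbf{Example.} Without periodicity, the linearized problem does not determine eradicability, even if only the region depends on time. Take the coefficients of the separable model with $r^*=2$, and $L=4$. Fix $p_0\ge1$, let $\delta(t)$ be the distance from $t$ to $\{0,1,4,9,\dots\}$, and put
$$\widetilde\rho(t)=e^{\sqrt{1+t}}(1+\delta(t))^{-1/p_0},\qquad f=\log\widetilde\rho.$$
The function $f$ is $\frac32$-Lipschitz. In each interval $[i,i+1)$, $i=0,1,\dots$, let $\omega(t)=\Omega$ during a time $\frac14(2-f(i+1)+f(i))$, and $\omega(t)=\emptyset$ otherwise. The linear problem with maximal effort has the solution
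$$h(a)\exp\big(2t-4\,|\{s\le t:\omega(s)=\Omega\}|\big),$$
so $\rho\asymp\widetilde\rho$. Since $|f(t+s)-f(t)|\le\sqrt s+\log(1+s)$, the exponential growth rate is zero, uniformly in the starting time. Now assume (H5).

If $p\le p_0$, we use $\widetilde\rho(t-s)\ge e^{-1}(1+s)^{-1/p_0}\widetilde\rho(t)$ for $t\ge1$, $0\le s\le\sqrt t$. It gives
$$\widetilde\rho(t)^{-p}\int_0^t\widetilde\rho^{\,p}\ge e^{-p}\int_0^{\sqrt t}(1+s)^{-p/p_0}ds\to+\infty,$$
so \eqref{test} holds. If $p>p_0$, then
$$\int_0^{j^2}\widetilde\rho^{\,p}\le2\sum_{i=1}^je^{p(i+1)}\int_0^\infty(1+s)^{-p/p_0}ds\le C\widetilde\rho(j^2)^p,$$
so \eqref{test} fails. The population is therefore eradicable exactly when $p\le p_0$, although the linearization at zero is the same for all $p$.

\section{The leading term and the optimality of the maximal effort}

Theorem \ref{main} leaves open whether some control gains a constant factor over $u\equiv L$ by exploiting the crowding. To answer this we weigh individuals by their reproductive value.

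\begin{lem}\label{psi}
There are $\gamma>0$ and positive bounded linear functionals $\Psi_t$ on $L^1(Q)$, $t\ge0$, such that $\Psi_t(Y(t))=1$, $\Psi_t\circ S(t,s)=\Psi_s$ and, for bounded $f\ge0$,
\begin{gather}
c\int_J\int_\Omega f\,dx\,da\le\rho(s)\Psi_s(f)\le C\|f\|_1,\label{p1}\\
|S(t,s)f-\Psi_s(f)Y(t)|\le Ce^{-\gamma(t-s)}\Psi_s(f)Y(t),\qquad t\ge s+\tau.\label{p2}
\end{gather}
\end{lem}

\begin{proof}
Let $w(t)=S(t,s)f$. For $t\ge s+\tau$, let $v_-(t)$, $v_+(t)$ be the best constants in $v_-Y(t)\le w(t)\le v_+Y(t)$. By \eqref{h2}, both are comparable with $n_w(t)/\rho(t)$. By positivity, $v_-$ is nondecreasing and $v_+$ is nonincreasing. Applying \eqref{h2} to the nonnegative solution $w-v_-(t)Y$ on $[t,+\infty)$, we get, for some $C_0>1$,
$$v_+(t+\tau)-v_-(t)\le C_0\big(v_-(t+\tau)-v_-(t)\big).$$
Hence $(v_+-v_-)(t+\tau)\le(1-1/C_0)(v_+-v_-)(t)$. Define $\Psi_s(f)$ as the common limit of $v_\pm$. Then $\Psi_s(f)\asymp n_w(s+\tau)/\rho(s)$, and \eqref{p2} follows. The bounds \eqref{p1} come from \eqref{h0} and \eqref{gr}. The limit is additive and positively homogeneous in $f$, so it extends linearly and continuously to $L^1(Q)$. The two identities follow from the definition.
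\end{proof}

Under (H5) we define, for $t\ge\tau$,
$$g(t)=\kappa\,\Psi_t\big((kP_Y)^pY\big),\qquad\Gamma(t)=1+p\int_\tau^tg,\qquad\zeta(t)=\Gamma(t)^{-1/p}.$$
These functions do not depend on $y_0$. By \eqref{h1}, $g\asymp\rho^p$.

\begin{teo}\label{sharp}
Assume (H1)--(H5). Suppose that the population is eradicable and that $y_0$ is fertile.

(i) If $\int_0^\infty\rho^p=+\infty$, then for every $\varepsilon>0$ there is $t_\varepsilon$ such that, for all $t\ge t_\varepsilon$ and all controls $u$,
\begin{equation}\label{opt}
y^u(t)\ge(1-\varepsilon)\zeta(t)Y(t),\qquad y^L(t)\le(1+\varepsilon)\zeta(t)Y(t)\quad\mbox{in }Q.
\end{equation}

(ii) If $\int_0^\infty\rho^p<+\infty$, then $y^L(t)=(V_\infty+o(1))Y(t)$ uniformly in $Q$, for some constant $V_\infty>0$ which may depend on $y_0$.
\end{teo}

\begin{proof}
By \eqref{test}, $g/\Gamma\to0$. Hence $\Gamma(t-R)/\Gamma(t)\to1$ for each fixed $R$. For a control $u$ and $y=y^u$, put
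$$q=\chi_{\omega(t)}(L-u),\quad\bar q(t)=\int_\Omega q\,dx,\quad\theta=\M(kP),\quad V(t)=\Psi_t(y(t)),\quad W=V^{-p}.$$
Duhamel's formula reads
\begin{equation}\label{duh}
y(t)=S(t,s)y(s)+\int_s^tS(t,r)\big[(q-\theta)y\big](r)\,dr.
\end{equation}
Applying $\Psi_t$, we see that $V$ is locally absolutely continuous and $V'=\Psi_t((q-\theta)y)$.

Let $t\ge\tau$. By \eqref{h1} and \eqref{h2}, $y\asymp VY$ and $P\asymp n_y\asymp V\rho$. Since $P$ is bounded, (H5) gives $\theta\le CP^p\le Cg/W$. Since $q$ does not depend on age, \eqref{p1} and \eqref{h1} give $\Psi_t(qy)\asymp V\bar q$. Therefore
\begin{equation}\label{W}
W'=pV^{-p-1}\Psi_t\big((\theta-q)y\big)\le Cg-cW\bar q.
\end{equation}
Also $W(\tau)\le C$, and so $W\le C\Gamma$ for all controls.

(i) \emph{Step 1: a small population feels little crowding.} Consider controls $u_j$ and times $t_j\to+\infty$ such that the corresponding functions satisfy
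\begin{equation}\label{c1}
\inf_jW_j(t_j)/\Gamma(t_j)>0.
\end{equation}
Fix $R>0$. By \eqref{W}, on $[t_j-R,t_j]$ we have
$$W_j\ge W_j(t_j)-C\big(\Gamma(t_j)-\Gamma(t_j-R)\big)=(1-o(1))W_j(t_j).$$
Thus $g/W_j$, $P_j$ and $\theta_j$ tend to zero uniformly on these intervals.

\emph{Step 2: the case of an almost maximal effort.} Assume \eqref{c1} and
\begin{equation}\label{c2}
\int_{t_j-R}^{t_j}\bar q_j\,dt\to0\quad\mbox{for every }R>0.
\end{equation}
We claim that, uniformly on $[t_j-1,t_j]$,
\begin{equation}\label{loc}
pV_j^{-p-1}\Psi_t(\theta_jy_j)=(1+o(1))\Gamma'(t).
\end{equation}
Fix $R\ge\tau+1$ and let $s_j=t_j-R$. Since $|V_j'|/V_j\le C\bar q_j+\|\theta_j\|_\infty$, we have $V_j/V_j(s_j)\to1$ uniformly on $[s_j,t_j]$. Moreover,
$$\|(q_j-\theta_j)y_j\|_1\le CV_j\rho\,(\bar q_j+\|\theta_j\|_\infty),$$
and $\rho$ varies on this interval by a factor bounded in terms of $R$. So, for $s=s_j$ and $t\in[t_j-1,t_j]$, the integral in \eqref{duh} has $L^1$ norm $o(V_j(t)\rho(t))$. By \eqref{p2}, the function $v_j=y_j/V_j$ satisfies
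$$\|v_j(t)-Y(t)\|_1\le\big(Ce^{-\gamma R}+o(1)\big)\rho(t).$$
As $R$ is arbitrary, the left-hand side is $o(\rho(t))$. The functions $P_{v_j}$ and $P_Y$ are bounded by $C\rho$, whence
$$\big\|(kP_{v_j})^pv_j-(kP_Y)^pY\big\|_1\le C\rho^p\|v_j-Y\|_1=o(\rho^{p+1}).$$
By Step 1 and (H5), $\theta_j=(1+o(1))\kappa V_j^p(kP_{v_j})^p$ uniformly. Now \eqref{loc} follows from \eqref{p1} and $g\asymp\rho^p$.

\emph{Step 3: the control $u\equiv L$.} Here $q=0$, and Theorem \ref{expl}(iii) gives $W\ge c\Gamma$. So \eqref{c1} and \eqref{c2} hold along every sequence $t_j\to+\infty$, and $W'=(1+o(1))\Gamma'$. Since $\Gamma\to+\infty$,
\begin{equation}\label{VL}
V^L(t)=(1+o(1))\zeta(t).
\end{equation}

\emph{Step 4: arbitrary controls.} Fix $\eta>0$. We show that $W-(1+\eta)\Gamma$ is bounded above, uniformly in $u$ and $t\ge\tau$. Otherwise, for every large integer $j$ there are a control $u_j$ and a first time $t_j>\tau$ at which this function equals $j$. The bound $W\le C\Gamma$ forces $t_j\to+\infty$, and \eqref{c1} holds. By the choice of $t_j$,
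\begin{equation}\label{rec}
W_j(t_j)-W_j(s)\ge(1+\eta)\big(\Gamma(t_j)-\Gamma(s)\big)\ge0,\qquad\tau\le s\le t_j.
\end{equation}
Divide \eqref{W} by $W_j$, integrate, and use Step 1. For each $R$ we get
$$0\le\log\frac{W_j(t_j)}{W_j(t_j-R)}\le o(1)-c\int_{t_j-R}^{t_j}\bar q_j\,dt.$$
Thus \eqref{c2} holds as well. By \eqref{W} and \eqref{loc}, $W_j'\le(1+o(1))\Gamma'$ on $[t_j-1,t_j]$. This contradicts \eqref{rec} for $s=t_j-1$. Since $\eta$ is arbitrary and $\Gamma\to+\infty$,
\begin{equation}\label{Vu}
\inf_uV^u(t)\ge(1-o(1))\zeta(t).
\end{equation}

\emph{Step 5: pointwise bounds.} For $R\ge\tau$, linear comparison and \eqref{p2} give
\begin{equation}\label{pu}
y^L(t)\le S(t,t-R)y^L(t-R)\le(1+Ce^{-\gamma R})V^L(t-R)Y(t).
\end{equation}
Together with \eqref{VL}, this proves the second inequality in \eqref{opt}. Similarly, for any control,
\begin{equation}\label{pl}
y^u(t)\ge\exp\Big(-\int_{t-R}^t\|\theta\|_\infty\Big)(1-Ce^{-\gamma R})V^u(t-R)Y(t).
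\end{equation}
Suppose that the first inequality in \eqref{opt} fails for controls $u_j$ and times $t_j\to+\infty$. Since $y_j\ge cV_jY$, we then have $V_j(t_j)\le C\zeta(t_j)$, which is \eqref{c1}. By Step 1, the first factor in \eqref{pl} tends to one. For large $R$, \eqref{pl} and \eqref{Vu} give a contradiction.

(ii) For $u\equiv L$, \eqref{W} gives $0\le W'\le Cg$, and $g$ is integrable. So $V^L$ has a positive limit $V_\infty$. By Theorem \ref{main}, $\theta\to0$ uniformly. Let $t\to+\infty$ and then $R\to+\infty$ in \eqref{pu} and \eqref{pl}.
\end{proof}

In the case which Theorem \ref{old} leaves undecided, the leading term is explicit. Recall that $\int_\Omega\phi^2=1$ and $\int_0^Ah=1$.

\begin{cor}
Consider the separable model with $\lambda_1^\omega=r^*$, and assume (H5). For every fertile $y_0$, uniformly in $Q$,
$$y^L(x,a,t)=(1+o(1))\Big(p\,\kappa\,t\int_\Omega\phi^{p+2}dx\Big)^{-1/p}\phi(x)h(a)\qquad(t\to+\infty).$$
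Moreover $y^u\ge(1-o(1))y^L$, uniformly in $Q$ and over all controls.
\end{cor}

\begin{proof}
Here $\rho\asymp1$, so Theorem \ref{sharp}(i) applies. The function $\phi h$ is a stationary linear solution. Hence $c_0=\Psi_t(\phi h)>0$ does not depend on $t$, and $c_0Y(t)=(1+o(1))\phi h$ by \eqref{p2}. For bounded $f(x)$,
$$S(t,s)(fh)=h\,e^{(t-s)(d\Delta-L\chi_\omega+r^*)}f\longrightarrow\Big(\int_\Omega f\phi\,dx\Big)\phi h\quad\mbox{in }L^1(Q),$$
so $\Psi_s(fh)=c_0\int_\Omega f\phi$. Taking $f=\phi^{p+1}$, we get $g(t)\to\kappa c_0^{-p}\int_\Omega\phi^{p+2}$. Substitution in $\zeta Y$ gives the formula.
\end{proof}

We end with the optimal control problem proposed in \cite{AACM}, in which the population remaining at a time $T$ is weighed against the perimeter and the area of $\omega$. Consider the separable model with $\M'(0)>0$ and a fertile $y_0$. Making both replacements of Section 2.1 in Theorem \ref{main}, we obtain, with $\lambda=r^*-\lambda_1^\omega$,
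$$\inf_u\int_Qy^u(T)\,dx\,da\ \asymp\ \int_Qy^L(T)\,dx\,da\ \asymp\ \Big(e^{-\lambda T}+\int_0^Te^{-\lambda s}ds\Big)^{-1}.$$
The constants are the same for all $T\ge\tau$ and all measurable $\omega\subset\Omega$, on both sides of the threshold. Thus the restriction to $u\equiv L$ made in \cite{AACM} costs at most a fixed factor in the remaining population, and up to such a factor this population depends on the region only through $\lambda_1^\omega$.

\end{document}
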